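# Sharp conditions on the grid transfer operators in two-grid methods for transformed saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Notay's multigrid approach transforms a saddle point matrix with blocks $A,B,C$ into a matrix with positive definite diagonal blocks $A$ and $\hat C$. The Two-Grid method with one damped Jacobi step is known to converge if the velocity and pressure prolongations have the approximation property for these two blocks. We ask what the prolongations actually have to do. For a fixed relaxation parameter lying uniformly inside the known admissible range, we prove that convergence in the energy norm is uniform if and only if they have the approximation property for $A$ and for the Schur complement $C+BA^{-1}B^H$. If the Schur complement is spectrally equivalent to a diagonal matrix, as for stable stationary Stokes discretizations, a good velocity prolongation can therefore be combined with any pressure prolongation, or with none.

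For circulant blocks whose symbols $f_A$ and $f_B$ have a single common zero, with $|f_B|^2/f_A$ bounded, we determine the exact orders of vanishing required of the projectors. In the elasticity example of Bolten, Donatelli, Ferrari and Furci, the deterioration of the Two-Grid method with the trivial pressure projector comes from a single eigenvalue. For the Toeplitz version of that example, a scalar V-cycle and one coarse pressure unknown give convergence that is uniform in the size and in the compressibility.

## 1. Introduction

Discretizations of the generalized Stokes equations
$$\xi\mathbf u-\nu\Delta\mathbf u+\nabla p=\mathbf f,\qquad \nabla\cdot\mathbf u=0,$$
and of nearly incompressible elasticity lead to matrices
$$\mathcal A=\begin{bmatrix}A&B^H\\ B&-C\end{bmatrix},\tag{1}$$
with $A$ positive definite and $C$ nonnegative definite. We call the two groups of unknowns velocity and pressure.

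Notay [16] showed that a block triangular transformation makes (1) accessible to point smoothers. For the Stokes equations, the new pressure block $\hat C$ resembles a Laplacian. The Two-Grid method (TGM) converges if one prolongation is suitable for $A$ and the other for $\hat C$. Variants are studied in [2, 17]. Bolten, Donatelli, Ferrari and Furci expressed these hypotheses through symbols, for circulant blocks in [4] and for multilevel block circulants in [5]. An experiment in [4] suggests that the hypothesis on $\hat C$ is indispensable. When its constant degenerates, the iteration count rises from about 18 to more than 800.

These results give sufficient conditions. To our knowledge, it has not been asked which prolongations are *necessary* for the transformed system, or whether its pressure needs a coarse grid at all. For positive definite matrices, necessity of the approximation property is classical [9]. The recent nonsymmetric theories [1, 11, 13] address a different problem, the construction of optimal transfer operators.

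We answer the question for the method of [4, 16]. It has a block diagonal prolongation, a Galerkin coarse matrix and one Jacobi step, whose parameter we keep uniformly admissible. Let $S=C+BA^{-1}B^H$.

- Uniform convergence in the energy norm is equivalent to the approximation property for $A$ and $S$ (Theorem 3 and Corollary 1). Since $S\ge\hat C$, this is a weaker requirement than Notay's. For stable stationary Stokes discretizations it places no condition on the pressure prolongation.
- Notay's spectral bound remains true when $S$ replaces $\hat C$ in its second entry. The new entry is sharp within a factor of two once the constant for $S$ is at least four times that for $A$ (Theorem 2).
- For the circulant matrices of [4] we find all the projectors that give a uniform spectral bound (Theorem 5). One projector can compensate for the other.
- The norm estimate survives when the coarse velocity block is inverted by a uniformly convergent scalar V-cycle (Theorem 6).

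The closest earlier idea comes from segregated solvers. Inexact Uzawa methods need only a velocity multigrid and a pressure mass matrix [7], and the TGM with an empty pressure coarse space is a relative of them. Our results concern the coupled Galerkin method with arbitrary coarse spaces, need no additional damping, and include necessity.

Section 2 fixes the notation, and Section 3 recalls the known bound and prepares its improvement. Section 4 contains the algebraic theory, and Section 5 its counterpart for symbols. Multigrid cycles and Toeplitz blocks are treated in Sections 6 and 7, and Section 8 concludes. A decay estimate is proved in the Appendix.

## 2. Notation and definitions

HPD means Hermitian positive definite, and $\le$ is the usual order on Hermitian matrices. The symbol $\|\cdot\|$ denotes the Euclidean norm. For HPD $M$ we set $\|x\|_M=\|M^{1/2}x\|$, and we use the same notation for the induced matrix norms. The spectral radius is $\rho(\cdot)$, the diagonal part of $M$ is $D_M$, and $\mathbf e$ is the vector of ones.

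Throughout, $A\in\mathbb C^{n\times n}$ and $S\in\mathbb C^{m\times m}$ are HPD and $C\ge0$. The *energy norm* is the norm defined by
$$\mathcal N=\operatorname{diag}(A,S).$$
We write $\mathcal C_n(f)$ and $T_n(f)$ for the circulant and Toeplitz matrices with symbol $f$, and $\hat a_0(f)$ for the mean of $f$.

## 3. Two-Grid methods for saddle point problems

### 3.1. The transformation and the approximation property

For $0<\alpha<2/\lambda_{\max}(D_A^{-1}A)$, put
$$\mathcal L=\begin{bmatrix}I&\\ \alpha BD_A^{-1}&-I\end{bmatrix},\qquad \mathcal U=\begin{bmatrix}I&-\alpha D_A^{-1}B^H\\ &I\end{bmatrix},\qquad \hat{\mathcal A}=\mathcal{LAU}=\begin{bmatrix}A&\hat B^H\\-\hat B&\hat C\end{bmatrix}.\tag{2}$$
Here $\hat B=B(I-\alpha D_A^{-1}A)$ and $\hat C=C+B(2\alpha D_A^{-1}-\alpha^2D_A^{-1}AD_A^{-1})B^H$. The matrix $\hat C$ is HPD, and expanding gives
$$S=\hat C+\hat BA^{-1}\hat B^H.\tag{3}$$
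Since $\|A^{-1/2}B^HS^{-1/2}\|\le1$, we have $\|\mathcal U^{\pm1}\|_{\mathcal N}\le3$. Energy norm estimates therefore carry over to the original unknowns.

Let $\mathcal D=\operatorname{diag}(D_A,D_{\hat C})$ and $\mathcal P=\operatorname{diag}(P_A,P_{\hat C})$. Each prolongation has full column rank and fewer columns than rows. It may be *empty*, that is, have no columns. We study the iteration matrix
$$E=(I-\omega\mathcal D^{-1}\hat{\mathcal A})\left[I-\mathcal P(\mathcal P^H\hat{\mathcal A}\mathcal P+\Delta)^{-1}\mathcal P^H\hat{\mathcal A}\right],\tag{4}$$
where $\Delta\ge0$ is block diagonal. The TGM is the case $\Delta=0$, and other choices are needed in Section 6. The coarse matrix is invertible because its Hermitian part is HPD.

**Definition 1.** For HPD $M$, let
$$\kappa(M,P_A)=\max_{u\ne0}\min_v\frac{\|u-P_Av\|^2_{D_A}}{\|u\|_M^2}.$$
Define $\kappa(M,P_{\hat C})$ in the same way with the weight $D_{\hat C}$. We abbreviate
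$$\kappa_A=\kappa(A,P_A),\qquad \kappa_{\hat C}=\kappa(\hat C,P_{\hat C}),\qquad \kappa_S=\kappa(S,P_{\hat C}).$$

By (3), $\kappa_S\le\kappa_{\hat C}$. Set
$$\hat\gamma_A=\big(\alpha(2-\alpha\lambda_{\max}(D_A^{-1}A))\big)^{-1},\qquad \hat\gamma_{\hat C}=\lambda_{\max}(D_{\hat C}^{-1}S).$$
Let $\tilde\gamma$ be the harmonic mean of these two numbers, and $\tilde\kappa$ the harmonic mean of $\kappa_A$ and $\kappa_{\hat C}$. We always assume that $\omega>0$ is *admissible*, meaning that
$$\delta:=\min(1,\ 2-\omega\hat\gamma_A,\ 2-\omega\hat\gamma_{\hat C})>0 .$$

**Theorem 1** (Notay [16], as stated in [4]). *For $\Delta=0$,*
$$\rho(E)\le\max\left(1-\frac\omega{\kappa_A},\ 1-\frac\omega{\kappa_{\hat C}},\ \omega\hat\gamma_A-1,\ \omega\hat\gamma_{\hat C}-1,\ \sqrt{1-\frac{\omega(2-\omega\tilde\gamma)}{\tilde\kappa}}\right).$$

Here and below, the last entry is omitted if its radicand is negative.

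**Remark 1.** Lemmas 1–3 and Theorems 2–4 use only that the weights $D_A$ and $D_{\hat C}$ are HPD. We may thus apply them to a single Fourier block, keeping the weights of the full problem.

### 3.2. Reduction to the complement of the coarse space

The bound involving $\hat\gamma_A$ in the next lemma underlies [16]. For $C=0$, the golden ratio is familiar from [12].

**Lemma 1.** *We have*
$$X:=\hat{\mathcal A}^{-1}=\begin{bmatrix}X_1&-X_0^H\\X_0&S^{-1}\end{bmatrix},\qquad X_0=S^{-1}\hat BA^{-1},\qquad X_1=A^{-1}-X_0^HSX_0,$$
*with $X_1\ge D_A^{-1}/\hat\gamma_A$ and $S^{-1}\ge D_{\hat C}^{-1}/\hat\gamma_{\hat C}$. The singular values of $\mathcal N^{1/2}X\mathcal N^{1/2}$ lie in $[1/\varphi,\varphi]$, where $\varphi=(1+\sqrt5)/2$.*

*Proof.* The formula follows from block elimination and (3). The bound for $S^{-1}$ is the definition of $\hat\gamma_{\hat C}$. From $S\ge BA^{-1}B^H$ we get $B^HS^{-1}B\le A$. With $V=A^{-1}-\alpha D_A^{-1}$, this gives
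$$X_1=A^{-1}-VB^HS^{-1}BV\ge A^{-1}-VAV=2\alpha D_A^{-1}-\alpha^2D_A^{-1}AD_A^{-1}\ge D_A^{-1}/\hat\gamma_A .$$

Next let $W=S^{-1/2}\hat BA^{-1/2}$, so that $\|W\|\le1$ by (3). Up to the sign of its last block row, $\mathcal N^{-1/2}\hat{\mathcal A}\mathcal N^{-1/2}$ equals
$$\begin{bmatrix}I&W^H\\W&WW^H-I\end{bmatrix}.$$
A singular value decomposition of $W$ splits this matrix into entries $\pm1$ and symmetric $2\times2$ blocks with determinant $-1$ and trace in $[0,1]$. The eigenvalues of such a block are $t$ and $-1/t$ with $1\le t\le\varphi$. ∎

**Normalization.** In the proofs below we change variables by $x\mapsto(\mathcal D/\omega)^{1/2}x$ and keep the names of the transformed matrices. This preserves the block form of $\hat{\mathcal A}$, the identity (3), $\rho(E)$, $\|E^k\|_{\mathcal N}$ and all the constants. It gives $\mathcal D=\omega I$, and by Lemma 1,
$$A^{-1}\ge X_1\ge(\omega\hat\gamma_A)^{-1}I,\qquad S^{-1}\ge(\omega\hat\gamma_{\hat C})^{-1}I,\qquad \mathcal N\le2I.\tag{5}$$

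In these variables let $Y=I-\mathcal P(\mathcal P^H\mathcal P+\Delta)^{-1}\mathcal P^H$. Then
$$x^HYx=\min_v\left(\|x-\mathcal Pv\|^2+v^H\Delta v\right),\qquad 0\le Y\le I.\tag{6}$$
Write $Y=ZZ^H$ with $Z=\operatorname{diag}(Z_1,Z_2)$ of full column rank. If $\Delta=0$, the columns of $Z$ are an orthonormal basis of $\operatorname{range}(\mathcal P)^\perp$, and
$$\kappa(M,P_A)=\omega\lambda_{\max}(Z_1^HM^{-1}Z_1),\qquad \kappa(M,P_{\hat C})=\omega\lambda_{\max}(Z_2^HM^{-1}Z_2).\tag{7}$$

Define
$$G=I+Z^H(X-I)Z=\begin{bmatrix}G_1&-G_0^H\\G_0&G_2\end{bmatrix}.$$
By (5) and $Z^HZ\le I$, we have $G_1,G_2\ge(2-\delta)^{-1}I$. Hence $T=G^{-1}$ exists. Its Hermitian part is $\operatorname{diag}(T_1,T_2)$, where
$$T_1^{-1}=G_1+G_0^HG_2^{-1}G_0,\qquad T_2^{-1}=G_2+G_0G_1^{-1}G_0^H .$$
For exact coarse solves, reductions of the following kind are due to Notay [14, 18].

**Lemma 2.** *The following statements hold.*

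1. *$E=(X-I)ZTZ^H$, $\ Z^HE=(I-T)Z^H$, and $(I-E)^{-1}=I+(X-I)Y$. The matrices $E$ and $I-T$ have the same nonzero eigenvalues.*
2. *$T_1^{-1}\le I+Z_1^H(A^{-1}-I)Z_1$ and $T_2^{-1}\le I+Z_2^H(\hat C^{-1}-I)Z_2$.*
3. *The form $\psi(x)=x^H\operatorname{diag}(T_1,T_2)x$ satisfies*
$$\psi(x)=(Tx)^H\operatorname{diag}(G_1,G_2)\,Tx,\qquad \delta\,\psi(x)\le\|x\|^2-\|(I-T)x\|^2\le2\psi(x).$$

*Proof.* For item 1, let $M=\mathcal P^H\hat{\mathcal A}\mathcal P+\Delta$, $M_0=\mathcal P^H\mathcal P+\Delta$ and $R=I+(X-I)Y$. Then $\hat{\mathcal A}R=I-(I-\hat{\mathcal A})\mathcal PM_0^{-1}\mathcal P^H$, and so $\mathcal P^H\hat{\mathcal A}R=MM_0^{-1}\mathcal P^H$. It follows that
$$ER=(I-\hat{\mathcal A})(R-I+Y)=(X-I)Y=R-I.$$
Thus $R=(I-E)^{-1}$ and $E=(X-I)ZZ^HR^{-1}$. The remaining claims follow from $Z^HR=GZ^H$ and $Z^H(X-I)Z=G-I$.

For item 2, note that $G_2\ge Z_2^HS^{-1}Z_2$ implies $Z_2G_2^{-1}Z_2^H\le S$. Since $G_0=Z_2^HX_0Z_1$,
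$$G_0^HG_2^{-1}G_0\le Z_1^HX_0^HSX_0Z_1=Z_1^H(A^{-1}-X_1)Z_1.$$
This is the first inequality. The second follows in the same way from $Z_1G_1^{-1}Z_1^H\le X_1^{-1}$ and $S^{-1}+X_0X_1^{-1}X_0^H=\hat C^{-1}$.

For item 3, both expressions for $\psi(x)$ equal $\operatorname{Re}(x^HTx)$. The second gives $\|Tx\|^2\le(2-\delta)\psi(x)$. Finally, $\|x\|^2-\|(I-T)x\|^2=2\psi(x)-\|Tx\|^2$. ∎

## 4. Necessary and sufficient conditions for TGM convergence

We begin with the spectral radius. The separate treatment of real and nonreal eigenvalues follows [3, 15].

**Theorem 2.** *Let $\Delta=0$ and let $\omega$ be admissible. Then*
$$\rho(E)\le\max\left(1-\frac\omega{\kappa_A},\ 1-\frac\omega{\kappa_S},\ \omega\hat\gamma_A-1,\ \omega\hat\gamma_{\hat C}-1,\ \sqrt{1-\frac{\omega(2-\omega\tilde\gamma)}{\tilde\kappa}}\right).\tag{8}$$
*If $\kappa_S\ge4\kappa_A$, then also $\rho(E)\ge1-2\omega/\kappa_S$.*

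Since $\tilde\kappa\le2\kappa_A$, the bound (8) does not degenerate as $\kappa_{\hat C}\to\infty$.

*Proof.* Put $k_A=\kappa_A/\omega$ and $k_S=\kappa_S/\omega$. By (5), (7) and Lemma 2,
$$\frac{I}{\omega\hat\gamma_A}\le G_1\le T_1^{-1}\le k_AI,\qquad G_2\ge\frac I{\omega\hat\gamma_{\hat C}},\qquad \lambda_{\max}(G_2)=k_S,\qquad T_2\ge\frac{\omega}{\kappa_{\hat C}}I .$$
Let $Gx=\mu x$ with $x=(u,p)$ of norm one. We must bound $|1-1/\mu|$.

If $\mu$ is real, then $\mu=u^HG_1u+p^HG_2p$. The first four entries of (8) then give the bound.

Suppose that $\mu$ is not real. The matrix $\operatorname{diag}(I,-I)G$ is Hermitian, so $\mu(\|u\|^2-\|p\|^2)$ is real. Hence $\|u\|^2=\|p\|^2=1/2$. Taking Hermitian parts of $G$ and $T$ gives $\operatorname{Re}\mu\ge1/(\omega\tilde\gamma)$ and $\operatorname{Re}\mu^{-1}\ge\omega/\tilde\kappa$. Therefore
$$|1-\mu^{-1}|^2=1-\operatorname{Re}(\mu^{-1})\Big(2-\frac1{\operatorname{Re}\mu}\Big)\le1-\frac{\omega(2-\omega\tilde\gamma)}{\tilde\kappa}.$$

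For the lower bound, a real number $\mu>k_A$ is an eigenvalue of $G$ exactly when the Hermitian matrix
$$\Phi(\mu)=G_2-\mu I-G_0(\mu I-G_1)^{-1}G_0^H$$
is singular. We have
$$G_0^HG_2^{-1}G_0\le k_AI-G_1\le\frac{k_A}{\mu}(\mu I-G_1).$$
Consequently $G_0(\mu I-G_1)^{-1}G_0^H\le(k_A/\mu)G_2$, and
$$\lambda_{\max}(\Phi(\mu))\ge k_S(1-k_A/\mu)-\mu.$$
At $\mu=k_S/2$ the right side equals $k_S/2-2k_A\ge0$. The left side is continuous and tends to $-\infty$ as $\mu\to\infty$. So $G$ has a real eigenvalue $\mu\ge k_S/2$. ∎

Since $E$ is not normal, a spectral bound does not by itself bound the number of iterations. A one-step estimate is not enough either, because $T_2$ can be arbitrarily small while $\kappa_S$ stays bounded. A pressure error may be hardly damped in one step. It then produces a velocity error, which is damped in later steps. This mechanism is known as hypocoercivity [19]. The next lemma, proved in the Appendix, quantifies it.

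**Lemma 3.** *If $T_1^{-1}\le\Gamma I$ and $G_2\le\Gamma I$ for some $\Gamma\ge1$, then $\|I-T\|<1$ and*
$$\|(I-T)^{k-1}\|\le2\cdot2^{-\delta k/(28\Gamma)},\qquad k\ge1 .$$

**Theorem 3.** *Let $\omega$ be admissible, let $\Delta\ge0$ be block diagonal, and set*
$$\Gamma=1+\max_{x\neq0}\min_v\frac{\omega^{-1}\|x-\mathcal Pv\|_{\mathcal D}^2+v^H\Delta v}{\|x\|^2_{\mathcal N}} .$$
*In particular, $\Gamma=1+\max(\kappa_A,\kappa_S)/\omega$ for the TGM. Then*
$$\|E^k\|_{\mathcal N}\le13\,\Gamma\,2^{-\delta k/(28\Gamma)}\quad(k\ge0),\qquad\qquad \sum_{k\ge0}\|E^k\|_{\mathcal N}\ge\frac\Gamma{10}.\tag{9}$$

*Proof.* By (6), $\Gamma-1=\|\mathcal N^{-1/2}Z\|^2$. Hence $G_2\le\Gamma I$, and item 2 of Lemma 2 gives $T_1^{-1}\le\Gamma I$. So Lemma 3 applies, and in particular $\|T\|\le2$. For $k\ge1$, item 1 of Lemma 2 gives
$$E^k=(X-I)Z\,T(I-T)^{k-1}Z^H.$$
By Lemma 1 and (5),
$$\|\mathcal N^{1/2}(X-I)Z\|\le\varphi\sqrt\Gamma+\sqrt2,\qquad \|Z^H\mathcal N^{-1/2}\|\le\sqrt\Gamma.$$
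Since $4(\varphi+\sqrt2)<13$, the upper bound follows. It is trivial for $k=0$.

Let $\Sigma$ be the sum in (9), so that $\Sigma\ge1$. By Lemma 2, $\sum_{k\ge1}E^k=XY-Y$. Lemma 1 and (5) give
$$\|XY\|_{\mathcal N}\ge\frac{\|\mathcal N^{-1/2}Y\mathcal N^{-1/2}\|}{\varphi}=\frac{\Gamma-1}\varphi,\qquad \|Y\|_{\mathcal N}\le\sqrt{2(\Gamma-1)}\le1+\frac{\Gamma-1}2 .$$
Therefore
$$\Sigma\ge1+\|XY\|_{\mathcal N}-\|Y\|_{\mathcal N}\ge\Big(\frac1\varphi-\frac12\Big)(\Gamma-1)\ge\frac{\Gamma-1}9,$$
and $\Gamma\le1+9\Sigma\le10\Sigma$. ∎

We say that a family of iterations *converges uniformly in the energy norm* if $\|E^k\|_{\mathcal N}\le c\,\sigma^k$ for all $k$, with $c$ and $\sigma<1$ common to the family.

**Corollary 1.** *Consider a family of TGMs with fixed $\omega$ and $\inf\delta>0$.*

1. *It converges uniformly in the energy norm if and only if $\kappa_A$ and $\kappa_S$ are bounded.*
2. *If $\kappa_A$ is bounded, then $\sup\rho(E)<1$ if and only if $\kappa_S$ is bounded.*
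3. *Suppose that $\kappa_A$ is bounded and $c_1\Lambda\le S\le c_2\Lambda$, with positive diagonal matrices $\Lambda$ and fixed $c_1,c_2>0$. Then convergence in the energy norm is uniform over all choices of $P_{\hat C}$, including the empty one.*

*Proof.* Item 1 follows from Theorem 3, and item 2 from Theorem 2. For item 3, the inequality $\hat C\le S$ gives $D_{\hat C}\le D_S\le c_2\Lambda\le(c_2/c_1)S$. Taking $v=0$ in Definition 1 shows that $\kappa_S\le c_2/c_1$. ∎

The assumption on $S$ in item 3 holds for the usual inf-sup stable discretizations of the stationary Stokes equations with a uniquely determined pressure. There $\Lambda$ is the diagonal of the pressure mass matrix. No compatibility between the two coarse spaces is required.

If the error is measured only by its distance from the coarse space, even the condition on $P_A$ can be relaxed. Each coarse space then strengthens the matrix that the other one has to approximate.

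**Theorem 4.** *Let $\Delta=0$ and let $\omega$ be admissible. Let $\sigma$ be the least constant such that*
$$\min_v\|Ex-\mathcal Pv\|_{\mathcal D}\le\sigma\min_v\|x-\mathcal Pv\|_{\mathcal D}\qquad\text{for all }x.$$
*Put*
$$A_*=A+\hat B^HP_{\hat C}(P_{\hat C}^H\hat CP_{\hat C})^{-1}P_{\hat C}^H\hat B,\qquad C_*=\hat C+\hat BP_A(P_A^HAP_A)^{-1}P_A^H\hat B^H,$$
*and $\kappa_*=\max\big(\kappa(A_*,P_A),\kappa(C_*,P_{\hat C})\big)$. Then $\rho(E)\le\sigma$ and*
$$1-\frac{2\omega}{\kappa_*}\le\sigma^2\le1-\frac{\delta\omega}{\kappa_*}.$$

*Proof.* Item 1 of Lemma 2 gives $\sigma=\|I-T\|\ge\rho(E)$. The ranges of $S^{-1/2}Z_2$ and $S^{1/2}P_{\hat C}$ are orthogonal complements, so
$$Z_2G_2^{-1}Z_2^H=S-SP_{\hat C}(P_{\hat C}^HSP_{\hat C})^{-1}P_{\hat C}^HS.$$
By (3) and the Woodbury formula,
$$T_1^{-1}=Z_1^H\big[A^{-1}-A^{-1}\hat B^HP_{\hat C}(P_{\hat C}^HSP_{\hat C})^{-1}P_{\hat C}^H\hat BA^{-1}\big]Z_1=Z_1^HA_*^{-1}Z_1.$$
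This computation uses only the block form of $\hat{\mathcal A}$. Exchanging the two groups of unknowns therefore gives $T_2^{-1}=Z_2^HC_*^{-1}Z_2$. By (7), the minimum of $\psi$ on the unit sphere is $\omega/\kappa_*$. Item 3 of Lemma 2 completes the proof. ∎

### 4.1. Example: generalized Stokes problem

Take the staggered finite difference scheme on a periodic square grid of width $h$, with $\xi,\nu>0$, $C=0$ and $\alpha=1/2$. We restrict pressures to mean zero, as Remark 1 permits.

Here $L=BB^H$ is the five-point Laplacian and $BA=(\xi I+\nu L)B$. This gives the Cahouet–Chabard identity [8]
$$S^{-1}=\nu I+\xi L^{-1}.$$
Moreover $D_A=(\xi+4\nu h^{-2})I$ and $A\le2D_A$. Hence $D_{\hat C}=dI$ with $\frac12\le d\,(\nu+\xi h^2/4)\le1$. Since $L\le8h^{-2}I$, we get $\hat\gamma_A\le2$ and $\hat\gamma_{\hat C}\le4$. Every fixed $\omega\in(0,1/2)$ is thus uniformly admissible.

Define the resolution $h_p$ of the pressure coarse space by
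$$h_p^2=\max_{q\neq0}\min_v\frac{\|q-P_{\hat C}v\|^2}{q^HLq}.$$
Then (7) gives $\kappa_S=d\,(\nu+\xi h_p^2)$. For bounded $\kappa_A$, Corollary 1 shows that convergence is uniform in $h,\xi,\nu$ exactly when
$$h_p=O\big(h+\sqrt{\nu/\xi}\big).$$
Theorem 1 requires $h_p=O(h)$.

## 5. TGM convergence with circulant blocks

We adopt the hypotheses of [4, Theorem 2], except for those on the zeros of the projectors.

- The blocks $A,B,C$ are circulants generated by trigonometric polynomials $f_A\ge0$, $f_B$ and $f_C\ge0$. Both $f_A$ and $f_B$ vanish at $\theta_0$ and nowhere else, and $f_S=f_C+|f_B|^2/f_A$ is bounded.
- With $f_{\hat C}$ the symbol of $\hat C$, the parameters satisfy
$$0<\alpha<\frac{2\hat a_0(f_A)}{\|f_A\|_\infty},\qquad 0<\omega<2\min\left(2\alpha-\frac{\alpha^2\|f_A\|_\infty}{\hat a_0(f_A)},\ \frac{\hat a_0(f_{\hat C})}{\|f_S\|_\infty}\right).$$
- The prolongations are $\mathcal C_n(p_A)K_n^T$ and $\mathcal C_n(p_{\hat C})K_n^T$, where $K_n$ selects every second entry. Both trigonometric polynomials satisfy $|p(\theta)|^2+|p(\theta+\pi)|^2>0$ for all $\theta$. We also allow $P_{\hat C}$ to be empty.

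Let $\Delta=0$, and let $n$ be even and larger than the degrees of all the symbols. In the Fourier basis the TGM splits into $4\times4$ blocks, one for each pair $\{\theta,\theta+\pi\}$ of grid points. We denote by $E_n$ the direct sum of the blocks whose pair does not contain $\theta_0$. If $\theta_0$ is not a grid point, this is the whole iteration matrix. Otherwise we omit the one block on which $A$ is singular.

Let $2a$, $b$, $2c$ and $2s$ be the orders of vanishing at $\theta_0$ of $f_A$, $f_B$, $f_{\hat C}$ and $f_S$. Let $r_A$ and $r_{\hat C}$ be the orders of vanishing of $p_A$ and $p_{\hat C}$ at $\theta_0+\pi$. For empty $P_{\hat C}$ put $r_{\hat C}=0$. The sufficient condition of [4] reads $r_A\ge a$ and $r_{\hat C}\ge c$.

**Theorem 5.** *Under the hypotheses above:*

1. *The family $\{E_n\}$ converges uniformly in the energy norm if and only if $r_A\ge a$ and $r_{\hat C}\ge s$.*
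2. *We have $\sup_n\rho(E_n)<1$ if and only if*
$$r_A\ge a+s-c,\qquad r_{\hat C}\ge s,\qquad r_A+r_{\hat C}\ge2a+2s-b.\tag{10}$$

*Proof.* The choice of $\omega$ bounds $\delta$ from below on all blocks. On the pair $\{\theta,\theta+\pi\}$, the range of $P_A$ is spanned by $(p_A(\theta),p_A(\theta+\pi))^T$. Hence
$$Z_1=\frac{\big(\overline{p_A(\theta+\pi)},\ -\overline{p_A(\theta)}\big)^T}{\sqrt{|p_A(\theta)|^2+|p_A(\theta+\pi)|^2}}.$$
The same formula with $p_{\hat C}$ gives $Z_2$, except that $Z_2=I_2$ in the empty case.

All quantities below are continuous outside $\theta_0+\pi\mathbb Z$, and the grids become dense. Their boundedness over all blocks is therefore decided as $\theta\to\theta_0$. In this limit the contributions of the frequency $\theta+\pi$ stay bounded.

By (7), the frequency $\theta$ contributes terms of exact order $|\theta-\theta_0|^{2(r_A-a)}$ to $\kappa_A$ and $|\theta-\theta_0|^{2(r_{\hat C}-s)}$ to $\kappa_S$. Item 1 now follows from Theorem 3.

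For item 2, we first show that $\sup_n\rho(E_n)<1$ if and only if the matrices $G=G(\theta)$, which have order 2 or 3, are bounded. Every eigenvalue $\mu$ of $G$ has $\operatorname{Re}\mu\ge1/(2-\delta)$. Thus
$$|1-\mu^{-1}|^2=1-\frac{2\operatorname{Re}\mu-1}{|\mu|^2}\le1-\frac{\delta}{2\|G\|^2},$$
which proves sufficiency. Conversely, $|1-\mu^{-1}|\le\sigma<1$ implies $|\mu|\le1/(1-\sigma)$. Then
$$\operatorname{tr}G=\operatorname{tr}G_1+\operatorname{tr}G_2\qquad\text{and}\qquad \operatorname{tr}G^2=\operatorname{tr}G_1^2+\operatorname{tr}G_2^2-2\operatorname{tr}G_0^HG_0$$
are bounded. The first identity bounds the HPD blocks $G_1$ and $G_2$, and the second then bounds $G_0$.

Up to positive constants, the symbols of $X_1$, $S^{-1}$ and $X_0$ are
$$\frac{f_{\hat C}}{f_Af_S},\qquad \frac1{f_S},\qquad \frac{f_B\,\big(1-\alpha f_A/\hat a_0(f_A)\big)}{f_Af_S}.$$
The contributions of $\theta$ to $G_1$, $G_2$ and $G_0$ therefore have exact order $|\theta-\theta_0|^j$, where respectively
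$$j=2(r_A+c-a-s),\qquad j=2(r_{\hat C}-s),\qquad j=r_A+r_{\hat C}+b-2a-2s.$$
These three exponents are nonnegative exactly when (10) holds. ∎

**Remark 2.** If $C=0$, then $c=b$ and $s=b-a$. Condition (10) becomes
$$r_{\hat C}\ge b-a,\qquad r_A+r_{\hat C}\ge b.$$
For $a=b=1$, either projector may be trivial provided that the other vanishes at $\theta_0+\pi$. Only the choices with $r_A\ge1$ are also uniform in the energy norm. The sum condition resembles the classical rule for restriction and prolongation [10], but here it links two different unknowns.

### 5.1. Example: 1D elasticity problem

The example of [4, Section 4.1] has $\theta_0=0$ and
$$f_A=2-2\cos\theta,\qquad f_B=1-\mathrm e^{\mathrm i\theta},\qquad f_C=\tfrac{2\varrho}3(2+\cos\theta).$$
We take $\varrho\ge0$, $p_A=\sqrt2(1+\cos\theta)$ and $\alpha=\omega=1/2$. These values of $\alpha$ and $\omega$ are the ones used on the finest level in [4, Table 3]. Then $D_{\hat C}=dI$ with $d=(15+32\varrho)/24$.

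**Proposition 1.** *For every $\varrho\ge0$ and every pressure prolongation allowed in this section, $\rho(E_n)\le\sqrt3/2$. If $\varrho=0$ and $4\mid n$, then*
$$\rho(E_n)=\begin{cases}1/\sqrt5&\text{for }p_{\hat C}=p_A\text{ and for }p_{\hat C}=1,\\[2pt] \sqrt{3/10}&\text{for empty }P_{\hat C}.\end{cases}$$

*Proof.* Put $x=\sin^2(\theta/2)$, $y=1-x$ and $\tau=xy/(x^2+y^2)\in(0,\frac12]$. Then $Z_1=(x,-y)^T/\sqrt{x^2+y^2}$, and $f_S=1+f_C$ takes values in $[1+2\varrho/3,\,1+2\varrho]$. On each block,
$$\kappa_A=\frac1{2(x^2+y^2)}\le1,\qquad \kappa_S\le\frac d{1+2\varrho/3}\le2,\qquad \hat\gamma_A,\hat\gamma_{\hat C}\le2.$$
The first claim follows from (8).

Now let $\varrho=0$. The normalized symbols of $X_1$, $S^{-1}$ and $X_0$ are $1+y$, $5/4$ and $\sqrt5\,y/\overline{f_B}$. Hence $G_1=1+\tau$ and $G_2=\frac54I$. The two entries of $X_0Z_1$ have squared moduli $\frac54\tau y$ and $\frac54\tau x$, and their ratio is purely imaginary. It follows that $\|G_0\|^2=\frac54\eta$, where
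$$\eta=\tau^2\ \text{ for }p_{\hat C}=p_A,\qquad \eta=\tau/2\ \text{ for }p_{\hat C}=1,\qquad \eta=\tau\ \text{ for empty }P_{\hat C}.$$
Apart from an additional eigenvalue $1/5$ in the empty case, the eigenvalues of $I-T$ are the roots of
$$(5\lambda-1)\big((1+\tau)\lambda-\tau\big)+5\eta(1-\lambda)^2=0.$$

Real roots lie between $1/5$ and $\tau/(1+\tau)$, hence in $[0,1/3]$. The product of the roots is
$$\frac{\tau+5\eta}{5(1+\tau+\eta)}.$$
It is at most $1/5$ in the first two cases, where $\eta\le1/4$, and at most $3/10$ in the third. Equality holds at the grid point $\theta=\pi/2$. There the product exceeds $1/9$, so the roots are complex conjugate. ∎

On these blocks, in the incompressible limit, the trivial pressure projector has exactly the convergence factor of linear interpolation. Any deterioration of the TGM as $\varrho\to0$ must come from the omitted pair $\{0,\pi\}$.

The symbol of $\hat B$ vanishes at both of these frequencies, so the pressure decouples there. For $\varrho>0$ its matrix is $\operatorname{diag}(2\varrho,\,1+2\varrho/3)$. In particular, $S$ has the eigenvalue $2\varrho$ on the constant vector, although $f_S\to1+2\varrho$ as $\theta\to0$. For $p_{\hat C}=1$ we find $G_2=d\big(\frac1{2\varrho}+\frac3{3+2\varrho}\big)$. This gives the single eigenvalue
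$$\lambda_0=1-\frac{48\varrho\,(3+2\varrho)}{(15+32\varrho)(3+8\varrho)}.$$

| $\varrho$ | $\lambda_0$ | least $k$ with $\lambda_0^k<10^{-6}$ | iterations in [4, Table 3], $p_{\hat C}=1$ |
|---|---|---|---|
| $1/2$ | 0.5576 | 24 | 24 |
| $1/20$ | 0.8682 | 98 | 105–108 |
| $1/200$ | 0.9843 | 875 | 817–932 |

The last column reports W-cycles stopped by a residual test, so the comparison is only indicative. The agreement is nevertheless close. Appending the column $\mathbf e$ to $P_{\hat C}$ removes $\lambda_0$ and leaves $E_n$ unchanged.

## 6. Multigrid analysis

When a small pressure coarse space suffices, only the velocity needs further levels. These can be handled by a scalar method, with no further transformation.

Let $A_c=P_A^HAP_A$, and let $M$ be HPD with
$$A_c\le M\le\beta A_c.\tag{11}$$
This holds if $M^{-1}$ is one symmetric Galerkin V-cycle for $A_c$ with energy contraction number at most $1-1/\beta$.

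**Theorem 6.** *Let $\omega$ be admissible. Replace the block $A_c$ of the coarse matrix $\mathcal P^H\hat{\mathcal A}\mathcal P$ by a matrix $M$ satisfying (11). Then (9) holds with*
$$\Gamma\le(3\beta-2)\left(1+\frac{\max(\kappa_A,\kappa_S)}{\omega}\right).$$

*Proof.* This is the iteration (4) with $\Delta=\operatorname{diag}(M-A_c,0)$. Put $t=\kappa_A/\omega$. Given $u$, choose $v$ with $\|u-P_Av\|^2\le t\|u\|_A^2$ in the normalized variables. By (5),
$$\|P_Av\|_A^2\le(1+\sqrt{2t})^2\|u\|_A^2\le3(1+t)\|u\|_A^2.$$
Hence $v^H(M-A_c)v\le3(\beta-1)(1+t)\|u\|_A^2$. So $\Gamma$ exceeds its value for $\Delta=0$ by at most $3(\beta-1)(1+t)$. ∎

Suppose that $P_{\hat C}$ has $\ell$ columns. We compute $M^{-1}P_A^H\hat B^HP_{\hat C}$ once, using $\ell$ V-cycles, and factor the $\ell\times\ell$ coarse Schur complement. By block elimination, each coarse solve then costs one V-cycle and $O(\ell n+\ell^2)$ further operations.

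## 7. Saddle point matrices with Toeplitz blocks

Let $A=T_n(f_A)$, $B=T_n(f_B)$ and $C=T_n(f_C)$, with the symbols of Section 5.1 and $n=2^t-1\ge3$. This problem is studied numerically for $\varrho=1/2$ in [4, Section 7.2].

**Corollary 2.** *Take $\alpha=\omega=1/2$, linear interpolation for $P_A$, and the single column $P_{\hat C}=\mathbf e$. For every such $n$ and every $\varrho\ge0$, the method of Theorem 6 satisfies (9) with $\delta\ge2/3$ and $\Gamma\le5(3\beta-2)$.*

*Proof.* Append the row $(0,\dots,0,-1)$ to $B$ and call the result $\tilde B$. Then $A=\tilde B^T\tilde B$, and the range of $\tilde B$ is the orthogonal complement of the constants in $\mathbb C^{n+1}$. Hence $\tilde BA^{-1}\tilde B^T$ is the orthogonal projector onto that complement, and
$$S=C+I-\frac{\mathbf e\mathbf e^T}{n+1}.$$
Since $\frac{2\varrho}3I\le C\le2\varrho I$, we obtain
$$(1+2\varrho/3)\min_z\|q-z\mathbf e\|^2\le q^HSq\le(1+2\varrho)\|q\|^2.$$

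The diagonal entries of $\hat C=C+B(\frac12I-\frac1{16}A)B^T$ equal $\frac58+\frac{4\varrho}3$, except for the first, which is $\frac38+\frac{4\varrho}3$. Thus $\kappa_S\le2$ and $\hat\gamma_{\hat C}\le8/3$. Together with $\hat\gamma_A\le2$, this gives $\delta\ge2/3$.

Finally, let $P_Av$ interpolate $u$ at the even points, and put $u_0=u_{n+1}=0$. Then
$$\|u-P_Av\|_{D_A}^2=\frac12\sum_{j\text{ odd}}|2u_j-u_{j-1}-u_{j+1}|^2\le\sum_{j=0}^n|u_{j+1}-u_j|^2=\|u\|_A^2.$$
So $\kappa_A\le1$, and Theorem 6 gives the bound on $\Gamma$. ∎

Here $A_c$ is a multiple of the one-dimensional Dirichlet Laplacian. For this matrix, the standard symmetric V-cycle with linear interpolation and damped Jacobi smoothing has a contraction number bounded away from one, independently of $n$ [6]. Hence $\beta$ is an absolute constant. The method reduces the energy norm of the error by a factor $\varepsilon\le1/2$ in $O(n\log(1/\varepsilon))$ operations, uniformly in $\varrho\ge0$.

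## 8. Conclusions and future work

For the transformed TGM with one uniformly admissible Jacobi step, the pressure prolongation has to approximate the Schur complement. Together with the approximation property for $A$, this is necessary and sufficient for uniform convergence in the energy norm. It allows pressure coarse spaces much smaller than the block $\hat C$ suggests: a grid of width $h+\sqrt{\nu/\xi}$ for the periodic generalized Stokes problem, and a single vector for the elasticity example.

Like those of [4], our results concern a single smoothing step. Theorem 6 treats the coarse pressure space by direct elimination, so it is efficient only when that space is small. It makes no claim about the recursively transformed cycles of [4]. A natural next step is to extend the sum rule (10) to the matrix-valued multivariate symbols of [5], for which Theorem 4 provides an algebraic starting point.

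## Appendix A. Proof of Lemma 3

The form $\psi$ is positive definite, so item 3 of Lemma 2 gives $\|I-T\|<1$. Take $\|x_0\|=1$ and set
$$x_k=(u_k,p_k)=(I-T)^kx_0,\qquad \psi_k=\psi(x_k),\qquad \Sigma=\sum_{k\ge0}\|x_k\|^2<\infty.$$
Since $Tx_k=x_k-x_{k+1}$, the same item and the hypothesis on $T_1$ give
$$\sum_{k\ge0}\psi_k\le\frac1\delta,\qquad \|u_k\|^2\le\Gamma\psi_k,\qquad \|p_k-p_{k+1}\|_{G_2}^2\le\psi_k.\tag{12}$$
In particular, $\sum_k\|u_k\|^2\le\Gamma/\delta$.

To estimate the pressure, let $w_k=G_0u_k+G_2p_k$ be the second component of $Gx_k$. From $G(x_k-x_{k+1})=x_k$ we get $p_k=w_k-w_{k+1}$. Moreover, $G_0^HG_2^{-1}G_0\le T_1^{-1}\le\Gamma I$ and $G_2\le\Gamma I$, so
$$\|w_k\|_{G_2^{-1}}\le\sqrt\Gamma\,(\|u_k\|+\|p_k\|)\le\sqrt{2\Gamma}\,\|x_k\|.$$
Summation by parts, the Cauchy–Schwarz inequality and (12) yield
$$\sum_{k\ge0}\|p_k\|^2=p_0^Hw_0+\sum_{k\ge0}(p_{k+1}-p_k)^Hw_{k+1}\le\sqrt2\,\Gamma+\sqrt{\frac{2\Gamma\Sigma}\delta}\le\sqrt2\,\Gamma+\frac\Gamma\delta+\frac\Sigma2 .$$
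Adding the velocity estimate and using $\delta\le1$, we obtain
$$\Sigma\le(4+2\sqrt2)\,\frac\Gamma\delta\le\frac{7\Gamma}\delta.$$

The norms $\|x_k\|$ are nonincreasing, so $\|x_k\|^2\le\Sigma/(k+1)$. For $k_0=\lfloor28\Gamma/\delta\rfloor$ this gives $\|(I-T)^{k_0}\|\le1/2$. Consequently
$$\|(I-T)^{k-1}\|\le2^{-\lfloor(k-1)/k_0\rfloor}\le2\cdot2^{-k/k_0}\le2\cdot2^{-\delta k/(28\Gamma)}.\qquad∎$$
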